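# BIAS ROBUST ESTIMATION OF POWER RELATIONSHIPS WITH ERRORS IN VARIABLES

Claude

*Autonomous unpublished manuscript*

The smallest bias attainable over epsilon-contamination neighborhoods is studied for relationships $y=g(x,\theta)$ in which both $x$ and $y$ are observed with Gaussian errors of known variance. The distribution of $x$ is an unspecified law on a known cube. At the central model it dominates a multiple of Lebesgue measure.

For the relationship $y=e^\alpha x_1^{\beta_1}\cdots x_p^{\beta_p}$ with positive exponents, the answer depends on the arithmetic of $\beta$. The local minimax bias is of order $\epsilon$ if and only if all the exponents are rational. For almost every $\beta$ it equals $\epsilon\exp\{(\log 1/\epsilon)^{p/(p+2)+o(1)}\}$, and the exact order of the quantity in braces is found. One minimum distance estimate attains both rates. However, for any $\delta>0$, no estimate has bias $O(\epsilon^\delta)$ at every central model.

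The same rates govern estimation without outliers, with $n^{-1/2}$ in place of $\epsilon$. For a general $g$ satisfying an identifiability condition, bias of order $\epsilon$ is attainable when a nonzero entire function of order less than two vanishes on the graph. It is unattainable when none of order at most two does.

*Key words and phrases.* Bias robust, errors-in-variables, functional relationship, minimax bias, Diophantine approximation.

## 1. Introduction

We ask how far outliers must displace an estimate of a curved relationship when every variable is measured with error. The $(p+1)$-dimensional observations follow the model

$$Z_i=(x_i,\,g(x_i,\theta))+e_i,\qquad x_i\sim G,\quad e_i\sim N(0,I),\tag{1}$$

with all the $x_i$ and $e_i$ independent. Any known error variance is reduced to 1 by a change of units. The design distribution $G$ is an unknown law on a known compact cube $X\subset(0,\infty)^p$. The parameter $\theta$ lies in a compact box $\Theta$. Both $g$ and its $\theta$-gradient $\dot g$ are continuous.

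Let $F_{\theta,G}$ be the distribution of $Z_i$. Its neighborhood in the sense of Huber (1964) is

$$\mathscr F_\epsilon(\theta,G)=\{(1-\epsilon)F_{\theta,G}+\epsilon H:\ H\text{ arbitrary}\}.$$

An estimate is a functional $\tilde\theta(F)$, and its maximum bias is

$$\overline B_{\tilde\theta}(\epsilon;\theta,G)=\sup\{|\tilde\theta(F)-\theta|:F\in\mathscr F_\epsilon(\theta,G)\}.$$

We write $F_0=F_{\theta_0,G_0}$ for the *central model*. Throughout, $\theta_0$ is interior to $\Theta$ and $G_0\ge\gamma_0\,dx$ on $X$ for some $\gamma_0>0$.

A constant estimate has no bias at one model, so a benchmark at $F_0$ must involve a second model. The *local minimax bias* is

$$B^*(\epsilon)=\sup_{\theta,G}\ \inf_{\tilde\theta}\ \max\{\overline B_{\tilde\theta}(\epsilon;\theta_0,G_0),\ \overline B_{\tilde\theta}(\epsilon;\theta,G)\}.\tag{2}$$

This is half the supremum of $|\theta-\theta_0|$ over the models whose neighborhoods meet that of $F_0$. Two neighborhoods meet exactly when their centers are within total variation distance $\epsilon/(1-\epsilon)$. Such two-point benchmarks are due to Donoho and Liu (1988) and He and Simpson (1993); the form (2) follows Cai and Low (2015).

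For hyperplanes and Gaussian designs, Zamar (1992) derived the most bias robust orthogonal regression $M$-estimate. He showed that its maximum bias, measured by one minus a cosine, has a finite derivative at $\epsilon=0$, and he discussed non-Gaussian and functional designs as extensions. Here the relationship may be curved, the design is unspecified, and all estimates compete.

For curved relationships the best rate is a problem even without outliers. Stefanski (1989) connected unbiased estimation under Gaussian errors with entire functions. Tsiatis and Ma (2004) proposed general estimating equations that are unbiased for every design. Taupin (2001) and Butucea and Taupin (2008) obtained root-$n$ estimates for polynomial, exponential and several other functions. Their general rate for a function analytic in a strip is of the type $\exp(-c\sqrt{\log n})$. Butucea and Taupin name as their main open question whether root-$n$ estimation is possible for all regression functions, whatever the smoothness of the error density. These authors leave the law of the response error unknown, so our upper bounds use stronger assumptions than theirs, while our lower bounds apply to their model too.

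Our main object is the *power relationship*

$$g(x,\theta)=e^\alpha x_1^{\beta_1}\cdots x_p^{\beta_p},\qquad\theta=(\alpha,\beta),\quad\beta_i>0\text{ on }\Theta,\tag{3}$$

which is the allometric law for $p=1$ and the Cobb–Douglas law in general. We determine its local minimax rate at every rational $\beta$ and at almost every $\beta$. We also prove that no polynomial rate holds at all models, which answers the question of Butucea and Taupin in the negative for this analytic family.

Several earlier ideas enter the proofs. The lower bounds use the duality between two-point testing and approximation; see Polyanskiy and Wu (2019). Chen, Gu and Kwon (2025) use that duality to exclude polynomial rates for nonanalytic functionals of a Gaussian mixing distribution. Coman and Poletsky (2010) showed that polynomial inequalities on the curve $(e^t,e^{\beta t})$ depend on rational approximations to $\beta$. We need analogous inequalities for entire functions, with a different exponent, which was suggested by the theory of polynomials of a discrete variable [Rakhmanov (1996)]. A Diophantine effect on minimax rates, caused by the error distribution, was found by Johnstone and Raimondo (2004) in boxcar deconvolution.

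Section 2 introduces the estimate and gives a criterion for bias of order $\epsilon$. Section 3 treats the power relationship. Section 4 covers sampling error and some extensions. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\epsilon$, on the competing model or on a test function.

## 2. Relationships admitting bias of order $\epsilon$

Let $\phi$ be the standard normal density on $\mathbb R^{p+1}$. Using characteristic functions, put

$$\rho^2(F,F')=\int|\widehat F(t)-\widehat{F'}(t)|^2\phi(t)\,dt.$$

This is the distance of Heathcote (1977). Let $\hat\theta(F)$ be the $\theta$-component of a minimizer of $\rho(F,F_{\theta,G})$ over all $\theta\in\Theta$ and all $G$ on $X$. A minimizer exists by compactness, and $\hat\theta$ does not depend on $\epsilon$. Write $\hat B(\epsilon)$ for its maximum bias at $F_0$.

Every $F\in\mathscr F_\epsilon(\theta_0,G_0)$ has $\rho(F,F_0)\le2\epsilon$. The triangle inequality therefore gives

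$$\max\{B^*(\epsilon),\hat B(\epsilon)\}\le\omega(4\epsilon),\qquad\omega(\epsilon)=\sup\{|\theta-\theta_0|:\rho(F_{\theta,G},F_0)\le\epsilon\text{ for some }G\}.\tag{4}$$

Let $\Gamma_0$ be the graph of $g(\cdot,\theta_0)$ over $X$. The following identifiability condition holds for (3).

**(I)** If $\theta\ne\theta_0$, then $g(\cdot,\theta)\not\equiv g(\cdot,\theta_0)$. If $u\neq0$, then $u'\dot g(\cdot,\theta_0)$ does not vanish identically on any nonempty open subset of $X$.

**THEOREM 1.** (a) *If (I) holds and a nonzero entire function on $\mathbb C^{p+1}$ of order less than 2 vanishes on $\Gamma_0$, then $c\epsilon\le B^*(\epsilon)\le C\epsilon$ and $\hat B(\epsilon)\le C\epsilon$ for small $\epsilon$.*

(b) *If no nonzero entire function of order at most 2 vanishes on $\Gamma_0$, then $B^*(\epsilon)/\epsilon\to\infty$ as $\epsilon\to0$.*

The proofs of Theorem 1 and of all the lemmas are in the Appendix.

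**REMARK 1.** Under (I), part (a) covers hyperplanes, polynomials, rational functions and the logistic curve $\theta_1/(1+\theta_2e^{-\theta_3x})$. The Gompertz curve $\theta_1\exp(-\theta_2e^{-\theta_3x})$, with positive parameters, falls under (b). Indeed, for each $y\neq0$ the number of complex solutions of $g(x,\theta_0)=y$ with $|x|\le r$ grows exponentially in $r$. By Jensen's formula, a function of finite order that vanishes on this curve vanishes identically.

*Two tools.* Upper bounds come from moments. Let $\mu_{\theta,G}$ be the law of $(x,g(x,\theta))$, let $\mu_0=\mu_{\theta_0,G_0}$, and put $w(z)=\exp(-|z|^2/6)$.

**LEMMA 1.** *For every monomial $z^j$ of degree $k\geq 0$, with $0^0=1$,*

$$\Big|\int z^jw\,d(\mu_{\theta,G}-\mu_0)\Big|\le C(3k)^{k/2}\rho(F_{\theta,G},F_0).$$

Lower bounds come from the class $\mathscr B$ of entire functions satisfying $|\Psi(z)|\le\exp(|z|^2)$ on $\mathbb C^{p+1}$. Write $\Psi_\theta(x)=\Psi(x,g(x,\theta))$, and let $\|\cdot\|_1$ and $\|\cdot\|_\infty$ be the norms on $X$. With $r_0=1+\max|g|$, define

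$$S(h)=\sup\{|\Psi(x,y)|:\ \Psi\in\mathscr B,\ \|\Psi_{\theta_0}\|_1\le h,\ x\in X,\ y\in\mathbb C,\ |y|\le r_0\}.$$

For distributions with densities $f$ and $f_0$, let $\chi^2(F,F_0)=\int(f-f_0)^2/f_0$. Total variation distance is at most $\chi/2$. Hence $\chi(F_{\theta,G},F_0)\le\epsilon$ implies $B^*(\epsilon)\ge|\theta-\theta_0|/2$.

**LEMMA 2.** *Fix $0<\gamma<\gamma_0$. There are constants $c_0$ and $C$, independent of $\theta_0$ and $\theta$, with the following property. If $0<\eta\le c_0$ and*

$$\|\Psi_\theta-\Psi_{\theta_0}\|_\infty\le c_0\|\Psi_{\theta_0}\|_1+\eta\qquad\text{for all }\Psi\in\mathscr B,\tag{5}$$

*then $\chi(F_{\theta,G},F_0)\le C\eta$ for some $G\ge\gamma\,dx$. In particular, whenever $h=|\theta-\theta_0|$ is small, some such $G$ satisfies*

$$\chi(F_{\theta,G},F_0)\le Ch\,S(Ch).\tag{6}$$

## 3. Minimax bias for the power relationship

In this section $g$ is given by (3). Call $\beta$ *Diophantine* if $\operatorname{dist}(m'\beta,\mathbb Z)\ge c|m|^{-C}$ for some $c,C$ and all nonzero $m\in\mathbb Z^p$. Almost every $\beta$ is Diophantine. When $p=1$, so is every irrational algebraic number. Put

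$$L=\log\frac1\epsilon,\qquad\Lambda(\epsilon)=\Big(\frac{L\log L}{\log\log L}\Big)^{p/(p+2)}\log L.$$

Our principal result is the following.

**THEOREM 2.** *Consider the power relationship (3), with $\epsilon$ small.*

(a) *If $\beta_0\in\mathbb Q^p$, then $c\epsilon\le B^*(\epsilon)\le C\epsilon$ and $\hat B(\epsilon)\le C\epsilon$. For every other $\beta_0$, $B^*(\epsilon)/\epsilon\to\infty$.*

(b) *If $\beta_0$ is Diophantine, then*

$$\epsilon\,e^{c\Lambda(\epsilon)}\le B^*(\epsilon)\le\epsilon\,e^{C\Lambda(\epsilon)}\qquad\text{and}\qquad\hat B(\epsilon)\le\epsilon\,e^{C\Lambda(\epsilon)}.$$

(c) *For each $G_0$ there is a residual set of values $\theta_0$ at which $\limsup_{\epsilon\to0}B^*(\epsilon)/\epsilon^\delta=\infty$ for every $\delta>0$.*

The next theorem concerns all central models at once. Fix $0<\gamma<1/\operatorname{vol}(X)$, let $\mathscr G=\{G:G\ge\gamma\,dx\}$, and put

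$$h_C(\epsilon)=\exp\Big\{-\frac{CL\log\log L}{(\log L)^{p/(p+1)}}\Big\}.$$

Notice that $h_C(\epsilon)$ tends to zero more slowly than every power of $\epsilon$.

**THEOREM 3.** *For the power relationship (3) and small $\epsilon$,*

$$h_C(\epsilon)\le\inf_{\tilde\theta}\sup_{\Theta\times\mathscr G}\overline B_{\tilde\theta}(\epsilon;\theta,G)\le\sup_{\Theta\times\mathscr G}\overline B_{\hat\theta}(\epsilon;\theta,G)\le\exp\Big\{-\frac{cL}{\log L}\Big\}.$$

*Moreover, for every estimate $\tilde\theta$ and every $\delta>0$, there is a fixed $(\theta,G)\in\Theta\times\mathscr G$ at which $\overline B_{\tilde\theta}(\epsilon;\theta,G)$ is not $O(\epsilon^\delta)$.*

**REMARK 2.** The competing parameter in the lower-bound constructions may lie in any direction from $\theta_0$. The lower bounds therefore apply to each coordinate of $\theta$ separately.

**REMARK 3.** The exponent in Theorem 2(b) has a geometric source. Continuing $\Gamma_0$ through $T$ turns around each complex coordinate axis produces $T^p$ sheets. A test function of size $e^{-L}$ on $\Gamma_0$ has size about $\exp(-L/T^2)$ on these sheets. Balancing $L/T^2$ against $T^p$ gives $L^{p/(p+2)}$.

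*Auxiliary results.* We use the coordinates $t=\log x$, taken componentwise. They range over a cube $I\subset[-\tau,\tau]^p$, where $\tau\ge1$. For an entire function $f$, let $M_f(r)=\max_{|t|_\infty\le r}|f(t)|$. For a polynomial $Q(y)=\sum q_ky^k$, let $\|Q\|=\sum|q_k|$.

**LEMMA 3.** *There is $A>1$ such that, for all entire $f$ on $\mathbb C^p$, all $r\ge1$ and all integers $n\ge1$,*

$$M_f(r)\le(Ar)^n\|f\|_{L^1(I)}+2^{-n}M_f(Ar).$$

**LEMMA 4.** *Let $R>0$ and $n\geq1$. If a polynomial $P$ on $\mathbb C$ of degree at most $n$ satisfies $|P(s)|\le e^{Rs}$ for all $s\ge0$, then*

$$|P(z)e^{-Rz}|\le\exp\big(6\sqrt{nR|z|}+4R|z|\big),\qquad z\in\mathbb C.$$

**LEMMA 5.** *Let $1\le T\le W$. There is a function $\kappa$, supported in $[-W,W]^p$ and satisfying $\sup_s\sum_{j\in\mathbb Z^p}|\kappa(j+s)|\le CT^p$, with the following property. Let $\beta,\lambda\in\mathbb R^p$. Suppose that $Q$ vanishes at $e^{2\pi im'\beta}$ for all integer vectors with $0<|m|_\infty\le T$, and that $V$ is entire with*

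$$|V(\lambda+z)|\le a\exp\{T(W+|z|_\infty)/8\},\qquad z\in\mathbb C^p.\tag{7}$$

*Then*

$$\Big|\sum_{j\in\mathbb Z^p}\sum_kq_k\,\kappa(j+k\beta-\lambda)V(j+k\beta)-Q(1)V(\lambda)\Big|\le Ca\|Q\|e^{-TW/2}.$$

*The constants depend only on $p$.*

For a competing model $(\theta,G)$, put

$$h=|\theta-\theta_0|,\qquad v(t)=(\alpha-\alpha_0)+(\beta-\beta_0)'t.$$

Let $\nu$ be the image of the measure $w(x,g(x,\theta))\,G(dx)$ under $x\mapsto t$. Define $\nu_0$ in the same way from $(\theta_0,G_0)$.

**LEMMA 6.** *For small $\epsilon$, uniformly in $(\theta_0,G_0)\in\Theta\times\mathscr G$, the inequality $\rho(F_{\theta,G},F_0)\le\epsilon$ implies*

$$ch^2\le\int v^2\,d\nu\le\exp(-cL/\log L).$$

**LEMMA 7.** *Let $\theta_*=(\alpha_*,\beta_*)$ be interior to $\Theta$, with $\beta_*\in\mathbb Q^p$, and let $G_0\ge\gamma_0\,dx$ with $\gamma_0>\gamma$. For all small $\epsilon$ there are $\theta_\epsilon,\theta'_\epsilon\in\Theta$ and $G_\epsilon\in\mathscr G$ such that*

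$$|\theta'_\epsilon-\theta_\epsilon|\ge h_C(\epsilon),\qquad\chi(F_{\theta'_\epsilon,G_\epsilon},F_{\theta_\epsilon,G_0})\le\epsilon.$$

*As $\epsilon\to0$, both parameters tend to $\theta_*$ and $G_\epsilon\to G_0$ weakly.*

**PROOF OF THEOREM 2.** *Part (a).* If $q\beta_0\in\mathbb Z^p$ for a positive integer $q$, the polynomial $y^q-e^{q\alpha_0}x^{q\beta_0}$ vanishes on $\Gamma_0$, and Theorem 1(a) applies.

Otherwise, let $\Psi$ be an entire function vanishing on $\Gamma_0$. Then $\Psi(e^t,e^{\alpha_0+\beta_0't})=0$ for all complex $t$. Replacing $t$ by $t+2\pi im$ shows that, for each $x\in X$, the function $\Psi(x,\cdot)$ vanishes on a dense subset of a circle. Hence $\Psi\equiv0$, and Theorem 1(b) applies.

*Part (b), lower bound.* We prove that

$$S(h)\le e^{-c\Lambda(h)}\qquad\text{for small }h.\tag{8}$$

This suffices. Take $h=\epsilon e^{c\Lambda(\epsilon)/2}$, so that $\Lambda(Ch)/\Lambda(\epsilon)\to1$. Then (6) gives $\chi\le\epsilon$ for small $\epsilon$.

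Let $\ell=\log(1/h)$, let $\Psi\in\mathscr B$ have $\|\Psi_{\theta_0}\|_1\le h$, and put $f(t)=\Psi(e^t,e^{\alpha_0+\beta_0't})$. Then $\|f\|_{L^1(I)}\le Ch$ and $M_f(A)\le C$. Lemma 3, with $r=1$ and $n=\lfloor\ell/(2\log A)\rfloor$, gives $M_f(1)\le e^{-c\ell}$.

For a constant $c_1\le1$ to be chosen, set

$$T=\Big\lfloor c_1\Big(\frac{\ell\log\ell}{\log\log\ell}\Big)^{1/(p+2)}\Big\rfloor,\qquad N=T^p,\qquad R=c_2\log\ell.$$

The exponents are positive. We can therefore fix $c_2$, independently of $c_1$, so that for large $\ell$,

$$|f(t)|\le\exp(\ell^{1/4})\le e^N\qquad\text{whenever all }\operatorname{Re}t_i\le R.$$

The substitution $\zeta_i=t_i/(2R-t_i)$ maps this product of half-planes onto the unit polydisc. The polydisc $|\zeta|_\infty\le1/(4R)$ corresponds to a subset of $|t|_\infty\le1$. If $|\operatorname{Re}t_i|\le\tau$ and $|\operatorname{Im}t_i|\le2\pi T$, then

$$1-|\zeta_i|^2=\frac{4R(R-\operatorname{Re}t_i)}{|2R-t_i|^2}\ge\frac{cR^2}{T^2}.$$

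At such points, Hadamard's three-circles theorem for polydiscs gives

$$\log|f(t)|\le N-\frac{c\,\ell R^2}{T^2\log(4R)}\le N-c\,c_1^{-(p+2)}N\log\ell.\tag{9}$$

Fix $x=e^t\in X$, with $t$ real. For $m\in\{1,\dots,T\}^p$, put $y_m=g(x,\theta_0)e^{2\pi im'\beta_0}$. Then $\Psi(x,y_m)=f(t+2\pi im)$. Since $\beta_0$ is Diophantine, these $N$ points are at least $cT^{-C}$ apart. Their Lagrange basis polynomials are thus bounded by $\exp(CN\log\ell)$ on $|y|\le r_0$.

The constants here and in (9) do not depend on $c_1$. For small enough $c_1$, the polynomial interpolating $\Psi(x,\cdot)$ at the $y_m$ is therefore at most $\exp(-N\log\ell)$ on $|y|\le r_0$. Hermite's remainder formula, integrated over the circle of radius $\sqrt N$, bounds the interpolation error by $Ce^N(C/\sqrt N)^N$. Since $N\log N\asymp N\log\ell\asymp\Lambda(h)$, (8) follows.

*Part (b), upper bound.* By (4), it suffices to show that $\rho(F_{\theta,G},F_0)\le\epsilon$ implies $h\le\epsilon e^{C\Lambda}$, where $\Lambda=\Lambda(\epsilon)$. We may assume $h\ge\epsilon$. By Lemma 6, applied with some $\gamma<\gamma_0$, we have $h\le\exp(-cL/\log L)$.

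Define the entire functions

$$D(\lambda)=\frac1h\int e^{\lambda't}\,d(\nu_0-\nu),\qquad E(\lambda)=\frac1h\int v(t)e^{\lambda't}\,d\nu.$$

Call $\lambda=j+k\beta_0$ a *node* when $j\in\mathbb N^p$ and $k\in\mathbb N$, where $0\in\mathbb N$. At a node, $|j|_1+k\le C|\lambda|_1$ and

$$\int x^jy^kw\,d(\mu_0-\mu_{\theta,G})=e^{k\alpha_0}\Big\{hD(\lambda)-\int e^{\lambda't}(e^{kv}-1)\,d\nu\Big\}.$$

Let $R=C_0\log L$, with $C_0$ large, and let $\Delta=\epsilon/h+h\le2$. At every node,

$$|D(\lambda)-kE(\lambda)|\le C\Delta e^{R|\lambda|_1}.\tag{10}$$

For $|\lambda|_1\le L$, this follows from Lemma 1 and the bound $|e^{kv}-1-kv|\le Ch^2e^{Ck}$. For $|\lambda|_1>L$, both $|D|$ and $k|E|$ are at most $Ch^{-1}e^{C|\lambda|_1}\le C(\epsilon/h)e^{R|\lambda|_1}$.

Let $P$ be the Taylor polynomial of $D$ at 0 of degree less than $n=\lceil L/\log(R/\tau)\rceil$. Then

$$|D(\lambda)-P(\lambda)|\le\frac2h\sum_{l\ge n}\frac{(\tau|\lambda|_1)^l}{l!}\le\frac2h\Big(\frac\tau R\Big)^ne^{R|\lambda|_1}\le\frac{2\epsilon}he^{R|\lambda|_1}.$$

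Put $V(z)=P(z)e^{-R\sum z_i}$ and $V_1(z)=E(z)e^{-R\sum z_i}$. Combining the last display with (10), we obtain

$$|V(\lambda)-kV_1(\lambda)|\le C\Delta,\qquad|V(\lambda)|\le C\qquad\text{at every node.}\tag{11}$$

We will show that $V$ oscillates too slowly to reproduce the factor $k$ in (11), unless $\Delta$ is fairly large. With $C_1$ a large constant, set

$$T=\lceil C_1(nR)^{1/(p+2)}\rceil,\qquad N=2(2T+1)^p,\qquad W=N\max(1,|\beta_0|_\infty).$$

Then $W\log L\asymp N\log T\asymp\Lambda$. For $C_1$ and $L$ large, we also have $p(3\sqrt{nR/W}+4R)\le T/8$.

Let $a$ be the supremum of $|V|$ over the orthant $O=[2W,\infty)^p$. It is finite because $P$ is a polynomial. For $\lambda\in O$, apply Lemma 4 in one coordinate after another to get

$$|V(\lambda+z)|\le a\exp\sum_i\big(6\sqrt{nR|z_i|}+4R|z_i|\big).$$

Since $2\sqrt{W|z_i|}\le W+|z_i|$, this implies (7). The function $V_1$ satisfies (7) with $C$ in place of $a$, because $|E(z)|\le Ce^{\tau|z|_1}$ and $R\geq\tau$.

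Now let

$$Q_0(y)=\prod_{0<|m|_\infty\le T}\Big(\frac{y-e^{2\pi im'\beta_0}}{1-e^{2\pi im'\beta_0}}\Big)^2,\qquad Q_1(y)=(y-1)Q_0(y),\qquad Q_2(y)=yQ_1'(y).$$

All three polynomials have the zeros required in Lemma 5. Their values at 1 are $1$, $0$ and $1$, respectively. Their degrees are below $N$, and the Diophantine condition bounds their norms by $e^{C\Lambda}$. For $\lambda\in O$, every point with a nonzero weight in Lemma 5 is a node, since $j_i\ge W-N\beta_{0i}\ge0$.

First apply Lemma 5 to $V$ and $Q_0$. Using (11) and taking the supremum over $\lambda\in O$ gives

$$a\le e^{C\Lambda}(1+ae^{-TW/2}).$$

Since $TW/\Lambda\to\infty$, we conclude that $a\le2e^{C\Lambda}$.

Next apply Lemma 5 to the pairs $(V,Q_1)$ and $(V_1,Q_2)$. The $k$th coefficient of $Q_2$ is $k$ times that of $Q_1$. By (11), the two sums therefore differ by at most $e^{C\Lambda}\Delta$. The first sum approximates 0 and the second approximates $V_1(\lambda)$. As $RW\le C\Lambda$, it follows that

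$$|E(\lambda)|\le e^{C\Lambda}(\Delta+e^{-TW/2}),\qquad\lambda\in[2W,3W]^p.\tag{12}$$

Finally, we bound $E$ from below. Write $v(t)/h=u_0+u't$, where $u_0^2+|u|^2=1$. At the center $\lambda$ of the cube in (12), Lemma 6 gives

$$u_0E(\lambda)+u'\nabla E(\lambda)=\int(v/h)^2e^{\lambda't}\,d\nu\ge e^{-CW}.$$

The second derivatives of $E$ on the cube are at most $e^{CW}$. Thus, for $0<s\le1$, we have $|\partial_iE(\lambda)|\le2s^{-1}\max|E|+se^{CW}$, the maximum being over the cube. Taking $s=e^{-C'W}$ with $C'$ large shows that $\max|E|\ge e^{-C''W}$. Together with (12), this gives

$$1\le e^{C\Lambda}\big(\epsilon/h+h+e^{-TW/2}\big).$$

The last two terms contribute $o(1)$, since $\Lambda=o(L/\log L)$ and $\Lambda=o(TW)$. Hence $h\le2\epsilon e^{C\Lambda}$.

*Part (c).* For $k\ge1$, let $O_k$ be the set of interior $\theta_0$ with the following property: for some $\epsilon<1/k$, a model $F_{\theta,G}$ with $|\theta-\theta_0|>2\epsilon^{1/k}$ lies at total variation distance less than $\epsilon$ from $F_{\theta_0,G_0}$. This set is open, and it is dense by Lemma 7. Every point of $\bigcap_kO_k$ has the property claimed. $\square$

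**PROOF OF THEOREM 3.** The upper bound follows from (4) and Lemma 6. The lower bound follows from Lemma 7 with $G_0$ uniform.

For the last assertion, give $\Theta\times\mathscr G$ its compact metrizable topology, with weak convergence on $\mathscr G$. The map $(\theta,G)\mapsto F_{\theta,G}$ is continuous in total variation. Suppose that the assertion fails. Then the sets

$$A_k=\{(\theta,G):\overline B_{\tilde\theta}(\epsilon;\theta,G)\le k\epsilon^\delta\text{ for all }\epsilon<1/k\}$$

cover the space. By Baire's theorem, some $A_k$ is dense in a nonempty open set.

That open set contains a point $(\theta_*,G_0)$ as in Lemma 7, since any design can be mixed with a small amount of the uniform one. For small $\epsilon$, it also contains both models of that lemma. We can move these models into $A_k$, keeping their total variation distance below $\epsilon$ and their parameters at least $h_C(\epsilon)/2$ apart. Their neighborhoods then meet, so $h_C(\epsilon)/2\le2k\epsilon^\delta$. This is false for small $\epsilon$. $\square$

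## 4. Sampling error and other extensions

*Estimation without outliers.* Let $F_n$ be the empirical distribution of a sample from (1), and take a measurable version of $\hat\theta(F_n)$. Since $E\rho^2(F_n,F_0)\le1/n$, the fitted model is within $O_P(n^{-1/2})$ of $F_0$ in the distance $\rho$. All our upper bounds were bounds on $\omega$. They therefore hold in probability for $|\hat\theta(F_n)-\theta_0|$, with $\epsilon=n^{-1/2}$ and adjusted constants.

Conversely, Lemmas 2 and 7 supply pairs of models with $\chi\le\epsilon$. For $\epsilon=n^{-1/2}$, the product measures of such a pair satisfy $1+\chi^2\le e$. The two error probabilities of any test between them then sum to at least $1/(2e)$. So, under one of the two models, any estimate errs by at least half the parameter distance with probability at least $1/(4e)$. In particular, the local minimax rate at a Diophantine $\beta_0$ is

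$$n^{-1/2}\exp\{(\log n)^{p/(p+2)+o(1)}\}.$$

The Baire argument of Theorem 3 also applies, to the sets on which $P(|\tilde\theta_n-\theta|>kn^{-\delta})\le1/20$ for all $n\ge k$, because $2/20<1/(2e)$. Consequently, *for the power relationship and any $\delta>0$, no sequence of estimates has error $O_P(n^{-\delta})$ at every point of $\Theta\times\mathscr G$.*

*Unbiased estimating equations.* Suppose that $\psi\in L^2(F_0)$ has conditional mean zero given $x$. The proof of Lemma 2 shows that $\psi*\phi$ is a multiple of a member of $\mathscr B$, and this function vanishes on $\Gamma_0$. Under the hypothesis of Theorem 1(b) it vanishes identically, so $\psi=0$ almost everywhere. Thus, for the Gompertz curve and for any power relationship with an irrational exponent, no nontrivial square-integrable estimating function is unbiased for all designs.

*Smooth designs.* The lower bounds do not require rough designs. For any fixed $k$, the perturbation $u$ in the proof of Lemma 2 may be confined to a small ball of functions with $k$ bounded derivatives. The norm $\|\cdot\|_1$ is then replaced by the dual norm. Lemma 3 remains true, because its proof only integrates against Legendre polynomials, whose derivatives of order at most $k$ are bounded by $C^n$.

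*What remains open.* The two bounds in Theorem 3 do not determine the power of $\log L$. We have not found the local rate when $\beta_0$ is neither rational nor Diophantine, or when some exponents are negative. Theorem 1 leaves open the case in which the least available order is exactly 2. Unknown error variances and the computation of $\hat\theta$ are not treated.

## APPENDIX

**PROOF OF LEMMA 1.** Let $\sigma=\mu_{\theta,G}-\mu_0$ and $d=p+1$. Evaluating a Gaussian integral and expanding $\exp(z'\tilde z/3)$ gives

$$\rho^2=3^{-d/2}\iint e^{-|z-\tilde z|^2/6}\,d\sigma(z)\,d\sigma(\tilde z)=3^{-d/2}\sum_j\frac{(\int z^jw\,d\sigma)^2}{3^{|j|_1}j!}.$$

Keep one term and use $j!\le k^k$. $\square$

**PROOF OF LEMMA 2.** For real $\psi$ in the unit ball of $L^2(F_0)$, put $\Psi(z)=\int\psi(\xi)\phi(\xi-z)\,d\xi$. Jensen's inequality gives $f_0(\xi)\ge c\phi(\xi-\bar z)$, where $\bar z$ is the mean of $\mu_0$. By the Cauchy–Schwarz inequality, $\Psi$ is entire and

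$$|\Psi(z)|^2\le C\exp(|\operatorname{Re}z-\bar z|^2+|\operatorname{Im}z|^2).$$

Hence $\Psi\in C\mathscr B$, with $C$ uniform in $\theta_0$.

Let $s=(\gamma_0-\gamma)/2$. For measurable $u$ on $X$ with $|u|\le s$, let $f_u$ be the mixture in (1) formed from $\theta$ and the positive measure $G_0+u\,dx$. Then

$$\Big(\int\frac{(f_u-f_0)^2}{f_0}\Big)^{1/2}=\sup_\psi\Big\{\int(\Psi_\theta-\Psi_{\theta_0})\,dG_0+\int\Psi_\theta u\,dx\Big\}.$$

The expression in braces is affine and weakly continuous in each of $u$ and $\psi$. Both range over weakly compact convex subsets of $L^2$ spaces. By the minimax theorem, the minimum of the left side over $u$ equals

$$\sup_\psi\Big\{\int(\Psi_\theta-\Psi_{\theta_0})\,dG_0-s\|\Psi_\theta\|_1\Big\}\le\sup_\psi\big\{(1+s\operatorname{vol}X)\|\Psi_\theta-\Psi_{\theta_0}\|_\infty-s\|\Psi_{\theta_0}\|_1\big\}.$$

By (5), this is at most $C\eta$ when $c_0$ is small enough. Taking $\psi=\pm1$ shows that the minimizing $u$ has $|\int u\,dx|\le C\eta$. After decreasing $c_0$ if necessary, normalizing $G_0+u\,dx$ gives the required $G$.

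For (6), Cauchy's inequality gives

$$\|\Psi_\theta-\Psi_{\theta_0}\|_\infty\le Ch\sup_{x\in X,\,|y|\le r_0}|\Psi(x,y)|\le C'h.$$

Thus (5) is automatic when $\|\Psi_{\theta_0}\|_1>C'h/c_0$. Otherwise it holds with $\eta=ChS(C'h/c_0)$. $\square$

**PROOF OF THEOREM 1.** (a) Taking $G=G_0$ gives $B^*(\epsilon)\ge c\epsilon$, since total variation distance is then at most $C|\theta-\theta_0|$.

Let $\Psi$ be the given entire function. Not all of its $y$-derivatives vanish on $\Gamma_0$, since otherwise $\Psi\equiv0$. Replacing $\Psi$ by one of these derivatives, we may assume that $\Psi$ vanishes on $\Gamma_0$ and $\partial_y\Psi$ does not.

For any polynomial $P(x)$, the function $P\Psi$ has order less than some $s<2$. By Cauchy's inequality, its Taylor coefficients of degree $k$ are at most $C^{k+1}k^{-k/s}$. Summing the bounds of Lemma 1 yields

$$\Big|\int P\Psi w\,d\mu_{\theta,G}\Big|\le C_P\,\rho(F_{\theta,G},F_0).\tag{13}$$

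Suppose that $\rho(F_{\theta_n,G_n},F_0)/|\theta_n-\theta_0|\to0$ along some sequence. The distribution $F_{\theta,G}$ determines $\mu_{\theta,G}$. Compactness and (I) therefore imply $\theta_n\to\theta_0$ and $G_n\to G_0$. Along a subsequence, $(\theta_n-\theta_0)/|\theta_n-\theta_0|$ tends to a unit vector $u$. Dividing (13) by $|\theta_n-\theta_0|$ and passing to the limit gives

$$\int P(x)\,(w\,\partial_y\Psi)(x,g(x,\theta_0))\,u'\dot g(x,\theta_0)\,dG_0(x)=0$$

for every $P$. Hence $\partial_y\Psi\cdot u'\dot g$ vanishes throughout $X$, which contradicts (I). Thus $\omega(\epsilon)\le C\epsilon$, and (4) applies.

(b) We have $S(h)\to0$ as $h\to0$. Otherwise, Montel's theorem would produce a nonzero member of $\mathscr B$ vanishing on $\Gamma_0$. For any fixed $K$, taking $h=K\epsilon$ in (6) then gives $B^*(\epsilon)\ge K\epsilon/2$ for small $\epsilon$. $\square$

**PROOF OF LEMMA 3.** Expansion in product Legendre polynomials on $I$ shows that $M_P(r)\le(Cr)^n\|P\|_{L^1(I)}$ for every polynomial $P$ of degree less than $n$. Take for $P$ the Taylor polynomial of $f$ at 0. For $s\le Ar/2$, Cauchy's inequality gives $M_{f-P}(s)\le2(s/(Ar))^nM_f(Ar)$. Using this with $s=\tau$ and $s=r$, we obtain

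$$M_f(r)\le(Cr)^n\|f\|_{L^1(I)}+\{2\operatorname{vol}(I)(C\tau/A)^n+2A^{-n}\}M_f(Ar).$$

Now choose $A$ large. $\square$

**PROOF OF LEMMA 4.** Let $r=n/R$. Since $|P|\le e^n$ on $[0,r]$, Bernstein's inequality for polynomial growth off an interval gives $|P(z)|\le e^n(3+4|z|/r)^n$. Hence

$$\log|P(z)e^{-Rz}|\le4R|z|\qquad\text{for }|z|\ge r.$$

For $|z|\le r$, write $z=r\zeta^2$, with $\zeta$ in the upper half of the unit disc. The subharmonic function $\log|P(z)e^{-Rz}|$ is at most 0 on the diameter and at most $4n$ on the arc. The harmonic measure of the arc at $\zeta$ is $(2/\pi)\arg\{(1+\zeta)/(1-\zeta)\}$, which is at most $4|\zeta|/\pi$. The function is therefore at most $(16/\pi)\sqrt{nR|z|}$. $\square$

**PROOF OF LEMMA 5.** Fix a smooth function $b$ that equals 1 on $[-3,3]^p$ and vanishes outside $[-\pi,\pi]^p$. Let $\kappa_0$ have Fourier transform $b(\xi/T)$. Then $\sup_s\sum_j|\kappa_0(j+s)|\le CT^p$.

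Write $s_{jk}=j+k\beta-\lambda$. Poisson summation gives

$$\sum_{j,k}q_k\kappa_0(s_{jk})e^{i\xi's_{jk}}=\sum_{m\in\mathbb Z^p}b\Big(\frac{2\pi m-\xi}T\Big)Q(e^{2\pi im'\beta})e^{-2\pi im'\lambda}.$$

If $|\xi|_\infty\le3T$, only terms with $|m|_\infty\le T$ can contribute, so the sum equals $Q(1)$. For all other $\xi$ it is bounded by $CT^p\|Q\|$.

Put $u(s)=V(\lambda+s)\exp(-T\sum s_i^2/W)$. Fourier inversion gives

$$\Big|\sum_{j,k}q_k\kappa_0(s_{jk})u(s_{jk})-Q(1)V(\lambda)\Big|\le CT^p\|Q\|\int_{|\xi|_\infty>3T}|\hat u(\xi)|\,d\xi.$$

To bound $\hat u(\xi)$, shift the contour by $-iW\operatorname{sign}\xi_l$ in a coordinate $l$ where $|\xi_l|$ is largest. By (7), on the shifted contour,

$$|u|\le a\exp\{T(2W+|s|)/8+TW-T|s|^2/W\}\le a\exp\{1.3\,TW-T|s|^2/(2W)\},$$

where $s$ is the real part of the variable. Hence $|\hat u(\xi)|\le CaW^{p/2}\exp(1.3\,TW-W|\xi|_\infty)$. The error in the inversion formula is thus at most $Ca\|Q\|e^{-TW}$.

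For real $s$ with $|s|_\infty>W$, (7) gives $|u(s)|\le ae^{-3TW/4}$. Dropping these terms costs at most $Ca\|Q\|e^{-TW/2}$. The lemma follows with

$$\kappa(s)=\kappa_0(s)e^{-T|s|^2/W}1\{|s|_\infty\le W\}.\qquad\square$$

**PROOF OF LEMMA 6.** Suppose that the first inequality fails along a sequence with $\epsilon\to0$. Along a subsequence, $G$ and $G_0$ have a common weak limit in $\mathscr G$, and $v/h$ tends to a nonzero affine function. Since $w$ is bounded below on the graphs, that function vanishes almost everywhere under the limit design. This is impossible.

For the second inequality, let $P_n$ be the Taylor polynomial of degree $n$ of $g(\cdot,\theta_0)$ at the center of $X$. Uniformly in $\theta_0$, its error on $X$ is at most $Ce^{-cn}$, and the absolute values of its monomial coefficients sum to at most $C^n$. Lemma 1 gives

$$\int(y-P_n(x))^2w\,d\mu_{\theta,G}\le Ce^{-2cn}+\epsilon(Cn)^n.$$

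Take $n=\lfloor L/(2\log L)\rfloor$, so that $(Cn)^n\le\epsilon^{-1/2}$. The result follows because $|g(x,\theta)-g(x,\theta_0)|\ge c|v(t)|$. $\square$

**PROOF OF LEMMA 7.** Let $q$ be a common denominator of the coordinates of $\beta_*$. Set

$$T=\lceil(\log L)^{1/(p+1)}\rceil,\qquad N=T^p,\qquad\eta=e^{-L/N},\qquad J=\lceil3L/\log L\rceil.$$

Let $\zeta=(1,T,\dots,T^{p-1})'$, and take $\theta_0=(\alpha_*,\beta_0)$ with $\beta_0=\beta_*+\eta\zeta/(2\pi q)$. We will verify (5) at this $\theta_0$.

Let $\Psi\in\mathscr B$, and let $\tilde\Psi$ be its Taylor polynomial of degree less than $J$. Cauchy's inequality on the polydisc of radius $\sqrt J$ shows that $|\Psi-\tilde\Psi|\le\epsilon$ on any fixed bounded set, once $\epsilon$ is small. Put

$$f(t)=\tilde\Psi(e^t,e^{\alpha_*+\beta_0't}),\qquad U_t(s)=\tilde\Psi(e^t,e^{\alpha_*+\beta_0't+i\eta s}).$$

Then $U_t(m'\zeta)=f(t+2\pi iqm)$ for all $m\in\mathbb Z^p$. As $m$ runs over $\{0,\dots,T-1\}^p$, the number $m'\zeta$ runs over $0,\dots,N-1$.

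Let $r=\tau+2\pi qT$ and $M=M_f(r)$. Consider $t$ with $|\operatorname{Re}t_i|\le\tau$ and $0\le\operatorname{Im}t_i<2\pi q$. We have $|U_t(l)|\le M$ for $l=0,\dots,N-1$. Also $|U_t(s)|\le C$ for $|\operatorname{Im}s|\le2/\eta$. Hence $|U_t^{(N)}(s)|/N!\le C\eta^N=C\epsilon$ for $|\operatorname{Im}s|\le1/\eta$. Interpolation at $0,\dots,N-1$, with the Hermite–Genocchi remainder, gives

$$|U_t(s)|\le C(M+\epsilon)(N+|s|)^N,\qquad|\operatorname{Im}s|\le1/\eta.\tag{14}$$

For $\xi\in\mathbb R^p$, write $i\xi=t+2\pi iqm$ with $t$ as above. Then $|m'\zeta|\le N(1+|\xi|_\infty)$, and (14) implies

$$|f(i\xi)|\le(M+\epsilon)(CN)^N\prod_l|1+i\xi_l|^N.$$

The function $f$ is a finite exponential sum with frequencies in $[0,CJ]^p$. In each coordinate, apply the Phragmén–Lindelöf principle to $fe^{-CJt_l}/(1+t_l)^N$ on the right half-plane and to $f/(1-t_l)^N$ on the left. This gives

$$|f(t)|\le(M+\epsilon)(CN)^N\prod_l(1+|t_l|)^Ne^{CJ|t_l|},\qquad t\in\mathbb C^p.$$

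Since $N\log N=o(J)$, it follows that $M_f(Ar)\le(M+\epsilon)e^{CTJ}$.

Apply Lemma 3 with $n=\lceil C'TJ\rceil$, where $C'$ is so large that the last term of that lemma is at most $(M+\epsilon)/2$. Rearranging gives

$$M+\epsilon\le e^{CTJ\log T}(\|\Psi_{\theta_0}\|_1+\epsilon).\tag{15}$$

Now let $|\theta-\theta_0|=h\le c\eta$. For $x=e^t\in X$, we have $\tilde\Psi(x,g(x,\theta))=U_t(s)$ with $s=v(t)/(i\eta)$, and $|s|\le Ch/\eta\le1$. The Schwarz lemma, (14) and (15) yield

$$\|\Psi_\theta-\Psi_{\theta_0}\|_\infty\le2\epsilon+\frac h\eta\,e^{CTJ\log T}(\|\Psi_{\theta_0}\|_1+\epsilon).$$

Choose $h=\eta\exp(-2CTJ\log T)$. For small $\epsilon$, (5) then holds with additive term $3\epsilon$. Lemma 2 supplies $G\in\mathscr G$ with $\chi\le C\epsilon$. Moreover,

$$\log\frac1h=\frac LN+2CTJ\log T\le\frac{C'L\log\log L}{(\log L)^{p/(p+1)}}.$$

Running the construction with $\epsilon/C$ in place of $\epsilon$ gives both inequalities of the lemma. The two parameters tend to $\theta_*$ because $\eta N\to0$. The designs converge by compactness, since $F_{\theta,G}$ determines $G$. $\square$
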